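# Minimax goodness-of-fit tests for the model order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much data is needed to test the order of a low-rank model. An array of order $k$, with sides $n$ and entries of the size of the noise level $\sigma$, is observed in Gaussian noise at about $m$ random positions. For tensors ($k\ge3$), the smallest detectable mean squared distance from rank $r$ is of order $\sigma^2(rn/m+m^{-1/2})$. Thus testing the rank costs as much as completing the tensor, and the least squares residual gives a rate-optimal test. Matrices are an exception, with rate $\sigma^2rn/(m\log^2(er))$. The rank of a matrix can therefore be tested from samples so small that the residual has no degrees of freedom. Both rates are sharp, whenever they are below $\sigma^2/\log n$, for all sampling probabilities and all ranks up to a constant fraction of the maximal rank. We also give a finite-sample guarantee for every polynomial model in terms of its characteristic rank, and a lower bound for testing the number of hidden nodes of a neural network.

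## I. Introduction

The order of a non-linear model, such as the rank of a matrix or tensor or the width of a network, usually has to be inferred from the data. Shapiro, Xie and Zhang [1], [2] proposed to do this by goodness-of-fit tests. At a regular point of the model, and as the noise vanishes, their least squares residual has a $\chi^2$ limit. Its degrees of freedom equal the number of observations minus the *characteristic rank*, the maximal rank of the Jacobian of the model.

This calibrates one test at one point. It leaves open what can be achieved from a single noisy sample, uniformly over the model. Is the residual the best statistic? Must the sample size exceed the characteristic rank, or can a model be checked with less data than is needed to fit it?

We answer these questions for matrix and tensor completion, in the minimax framework of [3]. Let $\varepsilon_*$ be the smallest root mean square distance from the arrays of rank at most $r$ that some test detects reliably. For entries bounded by a constant multiple of $\sigma$, we prove

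$$
\varepsilon_*^2\asymp
\begin{cases}
\sigma^2\left(\dfrac{rn}{m}+\dfrac1{\sqrt m}\right), & k\ge3,\\[3mm]
\sigma^2\,\dfrac{rn}{m\log^2(er)}, & k=2,
\end{cases}
\tag{1}
$$

provided $r\le c_0n^{k-1}$ and the right side is at most $\sigma^2/\log n$. The characteristic rank is of order $rn$ in both cases. For tensors it is a barrier for every test: below the rate (1), rank $r$ cannot even be told apart from rank $c_0n^{k-1}$. For matrices the barrier can be crossed, by a factor of exactly the order $\log^2r$.

The closest earlier result is due to Carpentier, Klopp, Löffler and Nickl [4]. For matrices with bounded noise of known variance, they show that a residual test succeeds at squared distance of order $rn/m$. Their lower bound concerns unknown variance. For tensors, estimation from noisy entries is studied in [5], and detection of a single rank-one signal in [6], [7]. We know of no earlier matching bounds for the composite hypothesis of rank at most $r$.

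Logarithmic gains through polynomial approximation, and lower bounds through moment matching, go back to [8]. They are known for the support size of a distribution [9], [10] and the sparsity of a vector [11]. Spectra are estimated through unbiased moments in [12]. Khetan and Oh [13] estimate Schatten norms of an incoherent low-rank matrix from fewer entries than completion requires. Thépaut and Verzelen [14] obtain logarithmic gains for Schatten norms and singular values of a fully observed matrix. We use these ideas, and meet two further difficulties. A test must cope with missing entries and an arbitrary spectrum. A lower bound must match the distribution of the individual entries very accurately, because a sparse sample reveals this distribution long before it reveals the rank.

Section II sets up the problem. Section III develops two test statistics and a construction of indistinguishable models. Section IV applies them to tensors, matrices and neural networks, and Section V concludes. The proofs are in the Appendix.

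For an array $X\in\mathbb R^I$ we write $|X|$ for the Euclidean norm and $\|X\|=|X|/\sqrt{|I|}$. Distances refer to $\|\cdot\|$, and TV is total variation distance. A *sign* is a uniform random element of $\{-1,1\}$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $k$ and the error level $\alpha$.

## II. Background

Let $I$ be a finite set, and let $X$ belong to $\mathcal B=\{X\in\mathbb R^I:\max_e|X_e|\le b\}$. Let $\omega_e$ be independent Bernoulli($p$) variables. We observe $\Omega=\{e:\omega_e=1\}$ and

$$
y_e=X_e+\sigma Z_e,\qquad e\in\Omega,
$$

where the $Z_e$ are independent standard normal variables, independent of $\Omega$. The numbers $p,\sigma,b$ are known, and $m=p|I|\ge1$ is the expected sample size.

**Definition II.1 (Characteristic rank [1]).** The characteristic rank $\mathfrak r$ of a polynomial map $G:\mathbb R^d\to\mathbb R^I$ is the largest rank of its Jacobian matrix. The associated model is $\mathfrak M=G(\mathbb R^d)$.

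**Definition II.2 (Separation radius).** Fix $\alpha\in(0,1/2]$ and consider

$$
H_0:X\in\mathfrak M\cap\mathcal B,\qquad
H_1(\varepsilon):X\in\mathcal B,\ \operatorname{dist}(X,\mathfrak M)\ge\varepsilon .
$$

The separation radius $\varepsilon_*$ is the infimum of those $\varepsilon$ for which some test has maximal type I error plus maximal type II error at most $\alpha$.

The main example has $I=[n]^k$ and $\mathfrak M=\mathcal M_r$, the set of sums of $r$ outer products of $k$ vectors. Here $G$ has degree $k$. For $r\le n^{k-1}$ we have $rn\le\mathfrak r\le krn$, because there are $krn$ parameters and any $r$ parallel fibers can be filled arbitrarily.

The characteristic rank limits how well a model can correlate with noise. No regularity is needed, and the ambient dimension does not appear.

**Proposition II.1.** *Let $G$ have degree at most $D$ and characteristic rank at most $\mathfrak r$, where $D,\mathfrak r\ge1$. Let $\xi$ have independent coordinates with $\mathbb Ee^{t\xi_e}\le e^{t^2/2}$ for all real $t$. Then, with an absolute constant $C$,*

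$$
\mathbb E\sup_{\theta:\,G(\theta)\ne0}\frac{\langle\xi,G(\theta)\rangle^2}{|G(\theta)|^2}\le C\,\mathfrak r\log(eD).
$$

## III. Test statistics and their limits

### A. The residual test

We use the statistic of [1], with the fit restricted to $\mathcal B$:

$$
T=\sigma^{-2}\inf_{X'\in\mathfrak M\cap\mathcal B}\ \sum_{e\in\Omega}(y_e-X'_e)^2 .
$$

The *residual test* rejects when $T$ exceeds the $1-\alpha/2$ quantile of $\chi^2_{|\Omega|}$.

**Theorem III.1.** *Consider a polynomial model of degree $D$ and characteristic rank $\mathfrak r\ge1$ that meets $\mathcal B$. The residual test has type I error at most $\alpha/2$. Its type II error is at most $\alpha/2$ whenever*

$$
\varepsilon^2\ge C\left((\sigma^2+b^2)\frac{\mathfrak r\log(eD)}m+\frac{\sigma^2}{\sqrt m}\right).
$$

The proof uses the offset symmetrization of [15]. It also shows that, under $H_0$, the first term bounds the mean squared error of the least squares fit.

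### B. Unbiased statistics from incomplete data

Let $F:\mathbb C^I\to\mathbb C$ be entire and of exponential type, meaning that $|F(z)|\le ae^{a|z|}$ for some $a$. Assume that $F$ is real on $\mathbb R^I$. Write $z_S$ for $z$ with its entries outside $S$ set to zero, and define

$$
\widehat F=\sum_{S\subseteq\Omega}p^{-|S|}(1-p^{-1})^{|\Omega\setminus S|}\ \mathbb E_{Z'}F\big((y+\mathrm i\sigma Z')_S\big),
\tag{2}
$$

where $Z'$ is an auxiliary standard normal array. Removing bias with imaginary noise is a classical device [16]. The next result shows that missing entries cost no more than an increase in the noise variance.

**Proposition III.1.** *Let $v=(\sigma^2+2b^2)/p$. Let $\zeta$ have independent circular complex normal entries with $\mathbb E|\zeta_e|^2=1$. For every $X\in\mathcal B$,*

$$
\mathbb E\widehat F=F(X),\qquad
\operatorname{Var}\widehat F\le v\sum_e\mathbb E\big|\partial_eF(X+\sqrt v\,\zeta)\big|^2 .
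$$

### C. Indistinguishable models

A *weight vector* is a probability vector $\pi=(\pi_0;\pi_1,\dots,\pi_J)$. To *draw labels* from $\pi$, sample independently from $\pi$ and replace each occurrence of $0$ by a new symbol. We call these new labels *private*.

Let $\Pi$ be a prior on weight vectors. Draw $\pi\sim\Pi$, and then draw $j$ labels. Denote by $\Pi^{[j]}$ the law of the partition of $\{1,\dots,j\}$ into classes of equal labels. This is Kingman's paintbox [17]. Part (ii) below adapts the Chebyshev and Poissonization argument of [10].

**Proposition III.2.** *Let $K\ge2$ be an integer.*

*(i) There are priors with $\Pi_0^{[K]}=\Pi_1^{[K]}$ and the following properties. Under $\Pi_0$, $\pi_0=0$ and $J\le K$. Under $\Pi_1$, $\pi_0\in\{0,1\}$, and $\mathbb E\pi_0$ is a positive number depending only on $K$.*

*(ii) There are priors with $\mathrm{TV}(\Pi_0^{[j]},\Pi_1^{[j]})\le20e^{-K/160}$ for all $j\le K/40$ and the following properties. Under $\Pi_0$, $\pi_0=0$ and $\mathbb EJ\le10K^2$. Under $\Pi_1$, $\mathbb E\pi_0\ge1/10$.*

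We now turn weight vectors into arrays. Given $\pi$, draw labels $\ell_a(i)$ and independent signs $\eta_a(i)$ for $1\le a<k$ and $i\in[n]$. Let $Q$ assign an independent sign to each of its possible arguments. A *layer* is the array

$$
L_{i_1\dots i_k}=\eta_1(i_1)\cdots\eta_{k-1}(i_{k-1})\ Q\big(\ell_1(i_1),\dots,\ell_{k-1}(i_{k-1}),i_k\big).
\tag{3}
$$

If $\pi_0=0$, splitting (3) according to the labels shows that $L$ has rank at most $J^{k-1}$. If $\pi_0=1$, its entries are independent. Whatever $\pi$ is, each entry is a sign, so the law of an entry says nothing about $\pi$.

**Proposition III.3.** *For $h=0,1$, let $P_h$ be the law of the data when $X=s(L^{(1)}+\dots+L^{(q)})$, where the layers are independent and each has its own weight vector drawn from $\Pi_h$. Put $\delta_j=\mathrm{TV}(\Pi_0^{[(k-1)j]},\Pi_1^{[(k-1)j]})$. If $s^2\le\sigma^2n/(1200m)$, then*

$$
\mathrm{TV}(P_0,P_1)\le q\Big(\sum_{j\ge1}\delta_j^2\,200^{-j}\min(j/n,1)^{(k-2)j/2}\Big)^{1/2}.
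\tag{4}
$$

**Remark III.1.** The exponent $k-2$ explains the two cases in (1). For $k\ge3$, each further matched moment gains a power of $n$. A bounded $K$ then suffices, and each layer uses bounded rank. For $k=2$, each moment gains only a constant factor. We then need $K\asymp\log r$, and each layer uses rank of order $K^2$.

## IV. Applications of the general theory

### A. Tensor completion

**Theorem IV.1.** *Let $k\ge3$. There is $c_0>0$, depending only on $k$, such that for $1\le r\le R:=\lfloor c_0n^{k-1}\rfloor$ the separation radius of $\mathcal M_r$ satisfies*

$$
c\min\left\{\sigma^2\Big(\frac{rn}m+\frac1{\sqrt m}\Big),\frac{b^2}{\log n}\right\}
\le\varepsilon_*^2\le
C\left((\sigma^2+b^2)\frac{rn}m+\frac{\sigma^2}{\sqrt m}\right).
$$

*The residual test attains the upper bound. The lower bound remains true if the alternative is restricted to tensors with $\operatorname{dist}(X,\mathcal M_R)\ge\varepsilon$.*

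The theorem covers overcomplete ranks $r\gg n$ as well as very sparse samples. When $b\asymp\sigma$ and $\varepsilon^2\le c\sigma^2/\log n$, any sample large enough to test the rank at accuracy $\varepsilon$ is also large enough to complete a rank-$r$ tensor at accuracy $C\varepsilon$. By the last assertion, this remains so even if one only wants to distinguish order $r$ from order above $R$.

### B. Noisy matrix completion

Let $\lambda_1\ge\dots\ge\lambda_n$ be the singular values of $X$, and let $\psi(x)=(\sin x/x)^4$. For $K>0$, define a smoothed rank

$$
F_K(X)=\sum_{i=1}^n\left[1-\psi\Big(\frac{K\lambda_i}{\sqrt{vn}}\Big)\right].
\tag{5}
$$

Under $H_0$ we have $F_K(X)\le r$. Since $\psi$ is band-limited, $F_K$ extends to an entire function of exponential type. We show that its estimator (2) has variance at most $16K^2e^{40K}$ for $K\le n$, whatever the spectrum of $X$. The test rejects when $\widehat F_K$ is significantly larger than $r$, either for a small constant $K$ or for $K=(\log r)/80$.

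**Theorem IV.2.** *Let $k=2$. There is an absolute constant $c_0>0$ such that for $1\le r\le c_0n$,*

$$
c\min\left\{\frac{\sigma^2\,rn}{m\log^2(er)},\frac{b^2}{\log n}\right\}
\le\varepsilon_*^2\le
C\,\frac{(\sigma^2+b^2)\,rn}{m\log^2(er)} .
$$

*The upper bound holds for all $1\le r<n$, and also for $\sigma=0$.*

**Corollary IV.3 (Testing without degrees of freedom).** *Fix $\sigma\ge0$ and $b,\varepsilon>0$. Let $n\to\infty$ with $r\le c_0n$ and $r/\log n\to\infty$. There are sample sizes $m=O(rn/\log^2r)$ for which both statements below hold.*

*(i) Some test of $H_0$ against $H_1(\varepsilon)$ has total error at most $\alpha$.*

*(ii) With probability tending to one, every assignment of values to $\Omega$ extends to a matrix of rank at most $r$.*

In case (ii), the unconstrained residual of [1] vanishes identically and has zero degrees of freedom. The data still carry information about the rank of a matrix with bounded entries.

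### C. One-hidden-layer neural networks

Let $\varphi$ be the ReLU or the sigmoid. Let $\mathcal N_r$ consist of the functions $\sum_{l\le r}a_l\varphi(w_l^\top x+c_l)$ on $\mathbb R^d$, clipped to $[-b,b]$. Unlike in [1], the output weights and biases are free.

We observe $m\ge2$ independent pairs $(x_i,f(x_i)+\sigma Z_i)$, where $x_i$ has law $\gamma=N(0,I_d)$. Define $\varepsilon_*$ as before, for testing $f\in\mathcal N_r$ against functions bounded by $b$ whose $L^2(\gamma)$ distance from $\mathcal N_r$ is at least $\varepsilon$.

**Theorem IV.4.** *For every integer $A\ge1$ there are $c,r_0>0$, depending only on $A$, such that for $r_0\le r\le d^A$,*

$$
\varepsilon_*^2\ge c\min\{\sigma^2rd/m,\ b^2/\log m\}.
$$

For ReLU networks, $rd/m$ is also the standard bound on the learning error, up to logarithmic factors [18]. The proof uses hidden directions with vanishing low-order moments, as in [19].

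## V. Conclusions

For tensors, the characteristic rank determines the minimax cost of testing the order, and the residual test is optimal up to constants. For matrices the cost is smaller by a factor of order $\log^2r$, and positive degrees of freedom are not necessary for testing.

The bounds match when $b\asymp\sigma$ and the rate is below $b^2/\log n$. We have not determined the rate for larger separations, for $\sigma\ll b$, or for arrays with very unequal sides. The results concern information only: the constants are not optimized, and we do not claim that $T$ or $\widehat F_K$ can be computed in polynomial time.

## Appendix

### Proof of Proposition II.1

The claim is immediate for constant $G$, so assume that the characteristic rank equals $\mathfrak r\ge1$.

We first reduce the number of parameters. The Zariski closure $V$ of $G(\mathbb C^d)$ is irreducible of dimension $\mathfrak r$. Choose a point at which $\mathfrak r$ columns of the Jacobian are independent, and freeze the other coordinates. The resulting polynomial map $G_0:\mathbb C^{\mathfrak r}\to V$ is dominant. Its image contains a nonempty Zariski open subset of $V$, and such a set is dense in $V$ in the Euclidean topology [20]. Hence $G(\mathbb R^d)$ lies in the closure of $\operatorname{Re}G_0(\mathbb C^{\mathfrak r})$. By continuity we may replace $G$ by $\operatorname{Re}G_0$, and so assume $d=2\mathfrak r$.

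Let $S=\{G(\theta)/|G(\theta)|:G(\theta)\neq0\}$. By Warren's theorem, $N\ge d$ real polynomials of degree at most $D$ in $d$ variables have at most $(8eDN/d)^d$ sign patterns [21]. Apply this to $\theta\mapsto\langle g_i,G(\theta)\rangle$, for arbitrary points $g_1,\dots,g_N$. It follows that the half-spaces $\{g:\langle g,u\rangle>0\}$, $u\in S$, have VC dimension at most $\nu=C\mathfrak r\log(eD)$.

For any probability measure and $0<t<1$, such a class is covered by $(2/t)^{C\nu}$ balls of radius $t$ in $L^2$ [22, Sec. 8.3]. Under the standard Gaussian measure, the half-spaces of $u$ and $u'$ have a symmetric difference of measure $\angle(u,u')/\pi\ge|u-u'|/\pi$. Therefore $S$ is covered by $(C/t)^{C\nu}$ Euclidean balls of radius $t$. The process $\langle\xi,u\rangle$ has sub-Gaussian increments in the Euclidean metric, and its entropy integral is at most $C\sqrt\nu$. Dudley's tail inequality [22, Sec. 8.1] gives the claim. ∎

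### Proof of Theorem III.1

Under $H_0$ we have $T\le\sum_\Omega Z_e^2$, which gives the type I bound.

Fix $X\in\mathcal B$. Let $f$ range over the differences $X'-X$ with $X'\in\mathfrak M\cap\mathcal B$, so that $|f_e|\le2b$. Products of arrays are taken entrywise. For an array $\eta$ of independent signs, put

$$
W_1=\sup_f\frac{|\langle Z,\omega f\rangle|}{|\omega f|},\qquad
W_2=\sup_f\frac{|\langle\eta,\omega f^2\rangle|}{|\omega f^2|},
$$

with $0/0=0$. Given $\omega$, the maps $\omega(G-X)$ and $\omega(G-X)^2$ have degree at most $2D$ and characteristic rank at most $\mathfrak r$. By Proposition II.1, $\mathbb EW_1^2+\mathbb EW_2^2\le C\mathfrak r\log(eD)$.

Let $U=\sup_f\sum_e(p-\frac32\omega_e)f_e^2$, where we also allow $f=0$ so that $U\ge0$. Let $\omega'$ be an independent copy of $\omega$. By Jensen's inequality, and by exchanging $\omega_e$ and $\omega'_e$ at random,

$$
\begin{aligned}
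\mathbb EU&\le\mathbb E\sup_f\sum_e\left[\tfrac54\eta_e(\omega'_e-\omega_e)-\tfrac14(\omega_e+\omega'_e)\right]f_e^2\\
&\le2\,\mathbb E\sup_f\sum_e\left(\tfrac54\eta_e-\tfrac14\right)\omega_ef_e^2 .
\end{aligned}
$$

Since $\sum_e\omega_ef_e^2\ge|\omega f^2|^2/(4b^2)$, the last supremum is at most

$$
\sup_{t\ge0}\left[\tfrac54W_2t-\frac{t^2}{16b^2}\right]=\tfrac{25}4b^2W_2^2 .
$$

Thus $\mathbb EU\le Cb^2\mathfrak r\log(eD)$.

Next, $2\sigma\langle Z,\omega f\rangle\le\frac14|\omega f|^2+4\sigma^2W_1^2$. Hence, for every $f$,

$$
\sum_\Omega(y_e-X'_e)^2-\sigma^2\sum_\Omega Z_e^2\ \ge\ \tfrac12m\|f\|^2-\tfrac12U-4\sigma^2W_1^2 .
$$

Let $t_\Omega$ be the critical value. By Chebyshev's inequality, $t_\Omega\le|\Omega|+2\sqrt{|\Omega|/\alpha}$. Under $H_1(\varepsilon)$, acceptance implies

$$
\tfrac12m\varepsilon^2\le\tfrac12U+4\sigma^2W_1^2+\sigma^2\Big(t_\Omega-\sum_\Omega Z_e^2\Big)_+ .
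$$

The right side has expectation at most $C(\sigma^2+b^2)\mathfrak r\log(eD)+C\sigma^2\sqrt m$. Markov's inequality completes the proof. ∎

### Proof of Proposition III.1

First consider one coordinate, with true value $x\in[-b,b]$. For a complex-valued entire function $f$ of exponential type, set

$$
f^\sharp(y)=\mathbb E_{Z'}f(y+\mathrm i\sigma Z'),\qquad
\mathcal Tf=f(0)+\frac\omega p\big(f^\sharp(y)-f(0)\big).
$$

The Hermite polynomials $\mathrm{He}_j(Z)=\mathbb E_{Z'}(Z+\mathrm iZ')^j$ are orthogonal, with squared norms $j!$. Taylor expansion at $x$ gives

$$
f^\sharp(x+\sigma Z)=\sum_{j\ge0}f^{(j)}(x)\,\sigma^j\,\mathrm{He}_j(Z)/j! .
$$

Therefore $\mathbb E\mathcal Tf=f(x)$, and

$$
\mathbb E|\mathcal Tf-f(x)|^2=\frac1p\sum_{j\ge1}\frac{\sigma^{2j}|f^{(j)}(x)|^2}{j!}+\Big(\frac1p-1\Big)|f(x)-f(0)|^2 .
$$

By Taylor expansion and Cauchy–Schwarz,

$$
|f(x)-f(0)|^2\le(e-1)\sum_{j\ge1}b^{2j}|f^{(j)}(x)|^2/j! .
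$$

Also $(\sigma^{2j}+2b^{2j})/p\le v^j$ for $j\ge1$. The powers of a circular complex normal variable are orthogonal with squared norms $j!$, so

$$
\mathbb E|\mathcal Tf|^2\le\sum_{j\ge0}\frac{v^j|f^{(j)}(x)|^2}{j!}=\mathbb E|f(x+\sqrt v\,\zeta)|^2 .
\tag{6}
$$

The statistic (2) results from applying $\mathcal T$ in every coordinate. These operations commute, use independent data, and preserve exponential type in the other coordinates. Hence $\mathbb E\widehat F=F(X)$. Applying (6) to one coordinate at a time gives $\mathbb E\widehat F^2\le\mathbb E|F(X+\sqrt v\zeta)|^2$. In multi-index notation,

$$
\operatorname{Var}\widehat F\le\sum_{|\beta|\ge1}\frac{v^{|\beta|}|\partial^\beta F(X)|^2}{\beta!}
\le\sum_\beta|\beta|\frac{v^{|\beta|}|\partial^\beta F(X)|^2}{\beta!}.
$$

The last sum equals $v\sum_e\mathbb E|\partial_eF(X+\sqrt v\zeta)|^2$. ∎

### Proof of Proposition III.2

(i) Suppose $\pi$ is uniform on $J$ non-private labels, and put $t=1/J$. A given partition of $K$ points into $l$ blocks has probability $t^{K-l}\prod_{i=1}^{l-1}(1-it)$. This is a polynomial in $t$ of degree less than $K$. Its value at $t=0$ is the probability of the same partition when $\pi_0=1$.

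By Lagrange interpolation, there are $g_1,\dots,g_K$ with $\sum_Jg_JP(1/J)=P(0)$ for every polynomial $P$ of degree less than $K$. Put $\Gamma=\sum g_J^+=1+\sum g_J^-$. Let $\Pi_0$ give mass $g_J^+/\Gamma$ to the uniform vector on $J$ labels. Let $\Pi_1$ give that vector mass $g_J^-/\Gamma$, and give mass $1/\Gamma$ to $\pi_0=1$. These priors have the stated properties.

(ii) Let $t_0,\dots,t_K$ be the extremal points of the Chebyshev polynomial $T_K$, transported affinely to $[K^{-2},1]$. Let $g_i$ be the values at $0$ of the corresponding Lagrange basis polynomials. Then $\sum_ig_iP(t_i)=P(0)$ whenever $\deg P\le K$. The $g_i$ alternate in sign, so

$$
\sum_i|g_i|=T_K\Big(\frac{K^2+1}{K^2-1}\Big)\le\Big(\frac{K+1}{K-1}\Big)^K\le9 .
$$

For $h=0$, create independently for each $i$ a Poisson($g_i^+/t_i$) number of labels of weight $t_i$. For $h=1$, use the means $g_i^-/t_i$. Give the label $0$ weight $h$, and divide all weights by their sum $S$. If $S=0$, use a single non-private label. This defines $\Pi_h$. Under $\Pi_0$ we have $\mathbb EJ\le9K^2+1$. Under $\Pi_1$ we have $\mathbb E\pi_0=\mathbb E(1/S)\ge1/\mathbb ES\ge1/10$.

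Put $u=K/20$. Give each label of unnormalized weight $t$ an independent Poisson($ut$) number of points, and treat the points of label $0$ as singletons. By Poisson thinning, the numbers of blocks of sizes $a=1,2,\dots$ are independent Poisson variables. Their means $\mu_{h,a}$ satisfy

$$
\mu_{0,a}-\mu_{1,a}=\sum_{l\ge a}\frac{(-1)^{l-a}u^l}{a!\,(l-a)!}\Big(\sum_ig_it_i^{\,l-1}-\mathbf 1_{\{l=1\}}\Big).
$$

The bracket vanishes for $l\le K$, and has absolute value at most $9$ for $l>K$. So the two laws of the block counts are within total variation distance

$$
\sum_a|\mu_{0,a}-\mu_{1,a}|\le9\sum_{l>K}\frac{(2u)^l}{l!}\le9\sum_{l>K}(e/10)^l\le9\cdot2^{-K}.
$$

Let $N$ be the total number of points, and let $j\le u/2$. For $h=1$, $N$ dominates a Poisson($u$) variable, so $\mathbb P(N<j)\le e^{-u/8}$. For $h=0$, this probability is larger by at most $9\cdot2^{-K}$.

Given the weights and $N$, the points in random order have labels drawn independently from $\pi$. On $\{N\ge j\}$, the partition of the first $j$ points can therefore be coupled exactly with a sample from $\Pi_h^{[j]}$. Its conditional law given the block counts does not depend on $h$. It follows that

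$$
\mathrm{TV}(\Pi_0^{[j]},\Pi_1^{[j]})\le18\cdot2^{-K}+2e^{-K/160}\le20e^{-K/160}.\qquad∎
$$

### Proof of Proposition III.3

Change the prior of one layer at a time. In each step the other layers are independent of the changed layer, the mask and the noise. Adding them to the observed entries is a randomization of the data, and cannot increase total variation. By the triangle inequality it suffices to treat $q=1$.

Let $P_*$ be the law of the data when $L$ has independent sign entries. For a fixed sign array $L$, the likelihood ratio with respect to $P_*$ is

$$
\prod_e(1+L_e\phi_e),\qquad\phi_e=\omega_e\tanh(sy_e/\sigma^2).
\tag{7}
$$

Under $P_*$ the $\phi_e$ are independent and centered. Their common variance satisfies

$$
z\le p\min\{1,s^2(s^2+\sigma^2)/\sigma^4\}\le2ps^2/\sigma^2\le1/(600n^{k-1}).
$$

For $H\subseteq I$, let $M_h(H)$ be the mean of $\prod_{e\in H}L_e$ under $\Pi_h$. Expanding (7) and using orthogonality,

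$$
\mathrm{TV}(P_0,P_1)^2\le\sum_{H\ne\emptyset}z^{|H|}\big(M_0(H)-M_1(H)\big)^2 .
\tag{8}
$$

Call $H$ *even* if, in each of the $k$ coordinates, every value occurs an even number of times. Averaging over $\eta$ and $Q$ in (3) shows that $M_h(H)=0$ unless $H$ is even. For even $H$, $M_h(H)$ is the probability that every argument of $Q$ occurs an even number of times in $H$. This event is determined by the partition induced by at most $(k-1)|H|$ labels. Hence $|M_0(H)-M_1(H)|\le\delta_{|H|}$.

Let $S$ be a sum of $n$ independent signs. The number of ordered $j$-tuples in $I$ that are even in every coordinate is $(\mathbb ES^j)^k$. Moreover, $0\le\mathbb ES^j\le\min\{(jn)^{j/2},n^j\}$. Using $j!\ge(j/e)^j$, the number of even sets of size $j$ is at most

$$
\frac{(\mathbb ES^j)^k}{j!}\le(en^{k-1})^j\min(j/n,1)^{(k-2)j/2}.
$$

Since $ezn^{k-1}\le1/200$, substitution in (8) proves (4). ∎

### Proof of Theorem IV.1 and of the lower bound in Theorem IV.2

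The upper bound in Theorem IV.1 is Theorem III.1 with $D=k$ and $\mathfrak r\le krn$.

For the lower bounds, let $k\ge2$ and $R=\lfloor c_0n^{k-1}\rfloor$. We choose a large constant $r_0$ first and a small constant $c_0$ afterwards. Since $R\ge1$, a small $c_0$ forces $n$ to be large.

*Step 1: the priors.* Take $X$ as in Proposition III.3, with

$$
s^2=\min\left\{\frac{\sigma^2n}{1200m},\ \frac{b^2}{2q\log(40n^k)}\right\}.
$$

There are three cases.

- If $r<r_0$, take $q=1$. Let $\Pi_0$ have a single non-private label, and let $\Pi_1$ have $\pi_0=1$. The right side of (4) is at most $199^{-1/2}$.
- If $r\ge r_0$ and $k\ge3$, use Proposition III.2(i) with $K=4k^2$, and take $q=\lfloor r/K^{k-1}\rfloor$. Then $\delta_j=0$ for $j\le4k$. The sum in (4) is at most $\sum_j200^{-j}(j/n)^{2k}\le Cn^{-2k}$. As $q\le n^{k-1}$, the total variation is at most $C/n$.
- If $r\ge r_0$ and $k=2$, use Proposition III.2(ii) with $K=\lceil320\log r\rceil$, and take $q=\lfloor r/(200K^2)\rfloor$. Splitting the sum in (4) at $j=K/40$ bounds the total variation by $Cqe^{-K/160}\le C/r$.

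In every case $\mathrm{TV}(P_0,P_1)\le1/10$. Under $\Pi_1$ we have $\mathbb E\pi_0\ge c_1$, where $c_1>0$ depends only on $k$.

*Step 2: boundedness and the null.* Each entry of $X$ is $s$ times a sum of $q$ independent signs. By Hoeffding's inequality and a union bound, $\mathbb P(X\notin\mathcal B)\le1/20$ under either prior. Under the null prior, the rank is at most $r$ surely in the first two cases. In the third case its mean is at most $10K^2q\le r/20$, so it exceeds $r$ with probability at most $1/20$.

*Step 3: the alternative is far from $\mathcal M_R$.* Condition on the weight vectors, the labels, the signs $\eta$, and the values of $Q$ at arguments without private labels. In all three cases, either $k=2$ or $\pi_0\in\{0,1\}$. An argument of $Q$ containing a private label is therefore used by only one entry. Thus

$$
X=X^0+s\,\Xi,
$$

where $X^0$ is fixed, the $\Xi_e$ are independent, and $\Xi_e$ is a sum of $d_e\le q$ independent signs.

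Before conditioning, $\sum_ed_e$ is a sum of $q$ independent variables in $[0,n^k]$, each with mean at least $c_1n^k$. It is at least $c_1qn^k/2$ with probability at least $19/20$. This is trivial in the first case, and follows from Chebyshev's inequality in the others when $r_0$ is large.

Given this event, $|\Xi|^2$ has conditional mean $\sum_ed_e$ and variance at most $3q^2n^k$. So, for large $n$, $|\Xi|^2\ge c_1qn^k/4$ with probability at least $19/20$.

Apply Proposition II.1 to $\Xi/\sqrt q$ and the parametrization of $\mathcal M_R-X^0$. With probability at least $19/20$,

$$
W^2:=\sup_{0\ne w\in\mathcal M_R-X^0}\langle\Xi,w\rangle^2/|w|^2\le CqRn .
$$

Projection onto the line through $w$ gives $|s\Xi-w|^2\ge s^2(|\Xi|^2-W^2)$. For small $c_0$ we conclude that, with probability at least $17/20$,

$$
\operatorname{dist}(X,\mathcal M_R)^2\ge\varepsilon^2:=c_1qs^2/8 .
$$

*Step 4: conclusion.* The null prior gives mass at most $2/20$ to the complement of $H_0$. The alternative prior gives mass at most $4/20$ to the complement of $\{X\in\mathcal B:\operatorname{dist}(X,\mathcal M_R)\ge\varepsilon\}$. Every test therefore has total error at least

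$$
1-\tfrac1{10}-\tfrac2{20}-\tfrac4{20}>\tfrac12 .
$$

We have $q\ge cr$ for $k\ge3$, and $q\ge cr/\log^2(er)$ for $k=2$. This proves the lower bounds apart from the term $m^{-1/2}$.

For that term, compare $X=0$ with $s$ times an array of independent signs, where $s^2=\min\{\sigma^2/(10\sqrt m),b^2\}$. The $\chi^2$ divergence between the laws of the data is

$$
\big(1-p+p\cosh(s^2/\sigma^2)\big)^{n^k}-1\le e^{ms^4/\sigma^4}-1\le e^{1/100}-1 .
$$

The total variation is thus at most $1/10$, and Steps 3 and 4 apply with $q=1$. Taking the larger of the two lower bounds finishes the proof. ∎

### Proof of the upper bound in Theorem IV.2

*Step 1: variance.* Let $\nu$ be the law of a sum of four independent uniform variables on $[-1,1]$, so that $\psi(x)=\int\cos(tx)\,d\nu(t)$. For a complex matrix $X$, put

$$
\mathcal X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.
$$

For real $X$ its eigenvalues are $\pm\lambda_i$. Hence (5) extends to

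$$
F_K(X)=n-\tfrac12\int\operatorname{tr}\cos(\tau_t\mathcal X)\,d\nu(t),\qquad\tau_t=tK/\sqrt{vn},
$$

which is entire and of exponential type. The gradient of $-\frac12\operatorname{tr}\cos(\tau\mathcal X)$ is the upper right block of $\tau\sin(\tau\mathcal X)$. Its squared Euclidean norm is at most $n\tau^2\|\sin(\tau\mathcal X)\|_{\rm op}^2$.

If $H$ is Hermitian, $E$ is arbitrary and $\tau$ is real, the Lie product formula gives $\|e^{\mathrm i\tau(H+E)}\|_{\rm op}\le e^{|\tau|\|E\|_{\rm op}}$. Proposition III.1 and Jensen's inequality now yield

$$
\operatorname{Var}\widehat F_K\le16K^2\,\mathbb E\exp\big(8K\|\zeta\|_{\rm op}/\sqrt n\big).
$$

The norm $\|\zeta\|_{\rm op}$ has mean at most $3\sqrt n$ [22, Sec. 7.3]. It is a $2^{-1/2}$-Lipschitz function of $2n^2$ standard normal variables. By Gaussian concentration, $\mathbb Ee^{a\|\zeta\|_{\rm op}}\le e^{3a\sqrt n+a^2/4}$ for $a\ge0$. Thus

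$$
\operatorname{Var}\widehat F_K\le16K^2e^{40K},\qquad0<K\le n .
\tag{9}
$$

*Step 2: the mean under the alternative.* We use the elementary bounds

$$
0\le\psi(u)\le\min(1,u^{-4})\le\min(1,u^{-2}),\qquad1-\psi(u)\ge\tfrac17\min(u^2,1).
$$

Put $x_i=\lambda_i/\sqrt{vn}$, $x=x_{r+1}$ and $\Delta=\sum_{i>r}x_i^2$. Under $H_1(\varepsilon)$, the Eckart–Young theorem gives

$$
\Delta\ge\frac{m\varepsilon^2}{n(\sigma^2+2b^2)} .
\tag{10}
$$

We have

$$
F_K(X)-r=\sum_{i>r}[1-\psi(Kx_i)]-\sum_{i\le r}\psi(Kx_i).
$$

The first sum is at least $(\Delta/7)\min(K^2,x^{-2})$. The second is at most $(r/K^2)\min(K^2,x^{-2})$. Consequently,

$$
\Delta\ge14r/K^2\quad\Longrightarrow\quad F_K(X)-r\ge r\min\{1,(Kx)^{-2}\}.
\tag{11}
$$

Keeping only $i=r+1$ in the first sum, and bounding the second by $r(Kx)^{-4}$, also gives

$$
(Kx)^4\ge14r\quad\Longrightarrow\quad F_K(X)-r\ge1/14 .
\tag{12}
$$

*Step 3: the test.* Choose a constant $K_0\in(0,1]$ with $28^2\cdot16K_0^2e^{40K_0}\le\alpha/3$. For $r\ge2$, set

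$$
K_1=\frac{\log r}{80},\qquad\Lambda=\frac{K_0^2\sqrt r}{4K_1^2}.
$$

By (9), $\operatorname{Var}\widehat F_{K_1}\le16K_1^2\sqrt r$. Choose a constant $r_1$ such that, for $r\ge r_1$, we have $K_1\ge1$ and $64K_1^2\sqrt r/\Lambda^2\le\alpha/3$.

Reject if $\widehat F_{K_0}>r+1/28$. When $r\ge r_1$, reject also if $\widehat F_{K_1}>r+\Lambda/2$. Under $H_0$ both means are at most $r$, so the type I error is at most $2\alpha/3$ by Chebyshev's inequality.

Now suppose $\varepsilon^2\ge C(\sigma^2+b^2)rn/(m\log^2(er))$ with $C$ large. By (10), $\Delta\ge14r/K_0^2$ if $r<r_1$, and $\Delta\ge14r/K_1^2$ if $r\ge r_1$. There are three cases.

- If $(K_0x)^4\ge14r$, then (12) gives $F_{K_0}(X)-r\ge1/14$.
- If $(K_0x)^4<14r$ and $r<r_1$, then (11) gives $F_{K_0}(X)-r\ge\sqrt{r/14}\ge1/14$.
- If $(K_0x)^4<14r$ and $r\ge r_1$, then (11) gives $F_{K_1}(X)-r\ge\Lambda$.

In each case Chebyshev's inequality bounds the type II error by $\alpha/3$. Nothing in this argument requires $\sigma>0$. ∎

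### Proof of Corollary IV.3

Part (i) follows from Theorem IV.2. The number of observations in a row is binomial with mean $m/n=o(r)$. For large $n$, it exceeds $r$ with probability at most $(em/(nr))^r\le e^{-r}$. So, with probability tending to one, no row has more than $r$ observations.

Let $V$ be an $n\times r$ Vandermonde matrix with distinct nodes. Any $r$ of its rows are independent. We can then choose $U$ row by row so that $UV^\top$ takes any prescribed values on $\Omega$. ∎

### Proof of Theorem IV.4

Put $\kappa=4A+4$ and $q=\lfloor r/(2\kappa+1)\rfloor$, and let

$$
s^2=\min\left\{\frac{\sigma^2d}{16m},\frac{b^2}{2q\log(40m)}\right\}.
$$

By the Hobby–Rice theorem [23], any $\kappa$ integrable functions on an interval are orthogonal to some $\pm1$-valued function with at most $\kappa$ sign changes. After a change of variable, this gives such a function $g$ on $\mathbb R$ with $\mathbb E\,g(Z)Z^j=0$ for $0\le j<\kappa$.

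A layer is now $L(x)=\eta\,g(w^\top x)$, where $\eta$ is a sign and $w$ is uniform on the unit sphere. For two independent layers, put $\rho=w^\top w'$. The Hermite expansion of $g$ starts at degree at least $\kappa$, so $|\langle L,L'\rangle_{L^2(\gamma)}|\le|\rho|^\kappa$.

Compare the data generated by $sL$ with data in which the values $L(x_i)$ are replaced by independent signs. As in (7), the $\chi^2$ divergence is $\mathbb E(1+z\langle L,L'\rangle)^m-1$, where $z\le2s^2/\sigma^2\le d/(8m)$. The even moments of $\sqrt d\,\rho$ are at most those of $Z$, and $\kappa$ is even. The divergence is therefore at most

$$
\frac d8\,\mathbb E\big[\rho^\kappa e^{d\rho^2/8}\big]\le Cd^{1-\kappa/2}=Cd^{-2A-1},
$$

where $C$ depends on $A$. Replacing the $q\le d^A$ layers of $s\sum_lL^{(l)}$ one at a time costs at most $Cd^{-1/2}$ in total variation. This is at most $1/10$ when $r_0$ is large, because $d^A\ge r_0$.

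Under either law, each signal value is distributed as $V$, which is $s$ times a sum of $q$ independent signs. By Hoeffding's inequality, clipping at $\pm b$ changes the sample with probability at most $1/20$.

It remains to realize the two clipped laws within the hypotheses. The function $g$ is a constant plus at most $\kappa$ steps. It is thus a limit, in Gaussian $L^2$, of networks with at most $2\kappa+1$ nodes. Hence the first law is a total variation limit of mixtures over $\mathcal N_r$.

For the second law, partition $\mathbb R^d$ into $N$ cells of equal $\gamma$-measure. Let $f_N$ be constant on the cells, with independent values distributed as the clipped $V$. As $N\to\infty$, the design points fall in distinct cells with probability tending to one. The law of the data therefore converges in total variation to the second law. Also, $\|f_N\|_{L^2(\gamma)}^2$ converges in probability to a limit that is at least

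$$
\mathbb EV^2-\mathbb EV^4/b^2\ge qs^2-3(qs^2)^2/b^2\ge qs^2/2 .
$$

The class $\mathcal N_r$ is uniformly bounded and has finite pseudo-dimension [18], so it is totally bounded in $L^2(\gamma)$. For each fixed $f'\in\mathcal N_r$, the product $\langle f_N,f'\rangle$ is centered and has variance at most $b^4/N$. Hence $\sup_{f'\in\mathcal N_r}|\langle f_N,f'\rangle|\to0$ in probability. With probability tending to one, the squared distance of $f_N$ from $\mathcal N_r$ is then at least $qs^2/3$.

At $\varepsilon^2=qs^2/3$, every test consequently has total error at least $1-\frac1{10}-\frac2{20}>\frac12$. Since $q\ge cr$, this is the claimed bound. ∎
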